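# Nonparametric Estimation of Crossed Random Effects Distributions from Three Binary Responses per Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for binary data with crossed random effects usually take the effects to be Gaussian. When each level has few observations, some such assumption looks unavoidable, because in a hierarchical model without covariates clusters of bounded size reveal only finitely many moments. We show that crossing removes this obstacle. For a class of analytic links, and effect distributions whose supports have an accumulation point, the responses on trees of degree three determine the link and both distributions, up to location and scale.

For the probit link we estimate the slopes and both distributions at a cost linear in the sample size $N$. Suppose that every level has at least three and boundedly many observations, and that the covariates are bounded and independently sampled. Then the distributions are consistently estimable if and only if, for each $m$, the number of levels in connected components larger than $m$ diverges. For compactly supported effects with a density component bounded below on an interval, locally tree-like designs and covariates with an atom, the error in the distributions is $O_p\{(\log\log N)^2/\log N\}$. This is minimax up to a factor $\log\log N$. The errors in the slopes and variance components then decay faster than every power of $\log N$.

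## 1 Introduction

This paper asks whether a binary regression with two crossed random effects can be fitted without a parametric model for the effects. Customer $i$ gives a response $Y_{ij}\in\{0,1\}$ to item $j$, only $N$ pairs are observed, and most customers appear a handful of times. Their individual effects cannot be estimated consistently. We want the distributions of the effects and the regression slopes, at cost $O(N)$.

Bellio et al. (2025) obtain a consistent and scalable estimator for the probit model under very weak balance conditions. Their all-row-column method fits one model that ignores both effects and two hierarchical models that each ignore one. It works because a Gaussian effect can be absorbed into a Gaussian error. The likelihood theory of Jiang (2013, 2025) also takes the effects to be Gaussian. In linear models normality is dispensable (Gao and Owen, 2017). With binary responses, a wrong model for the effects can bias the slopes (Heagerty and Kurland, 2001).

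The natural remedy is to leave the distributions free in the hierarchical fits, and it fails. Without covariates, a row of $D$ binary responses reveals only $D$ moments of that row's success probability. The worst-case error in estimating its distribution stays of order $1/D$, however many rows there are (Tian et al., 2017; Vinayak et al., 2019). We show that with a binary covariate, rows and columns of bounded length do not determine the slope either. Chamberlain (2010) gives a related negative result for short panels.

Methods that avoid Gaussian effects in nonlinear crossed models have therefore let the number of observations per level grow. Fernández-Val and Weidner (2016) estimate every effect in a long and wide panel. Takeishi and Sugasawa (2025) discretize the effects, and their theory is for complete arrays with a known number of support points.

The closest work with bounded counts is that of Diel et al. (2020), who study nonparametric maximum likelihood for paired comparisons on round-robin graphs. They bound a risk defined by the limiting log-likelihood, rather than a distance between distributions. Passing from one to the other requires an identification theorem.

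We find that the missing information lies in the dependence between rows and columns, which the hierarchical fits discard. The meaning of a customer's response depends on the item, which is partly revealed by its other customers, and so on outwards. One response, together with the data lying beyond it, turns out to be rich enough to represent every function of the customer's effect. Three responses per level then suffice.

Recovering a latent variable from three conditionally independent measurements is an established idea (Hu and Schennach, 2008; Allman et al., 2009), and our formula (3) is a regularized relative of the observable operators of Hsu et al. (2012). That literature has finitely many latent classes or assumes that the measurements are complete. A binary response is never complete for a continuous effect. Our main work is to prove that the design builds complete measurements out of binary ones, and to bound the cost of doing so.

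Inner products of rooted trees are also a standard tool for counting graph homomorphisms (Lovász, 2012). Grohe et al. (2022) show that, for general graphs, trees of bounded degree carry strictly less information than all trees. In our models degree three loses nothing.

Section 2 gives the method and four theorems, and §3 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2 The Fork Method

### 2.1 Preliminaries

Let $\mathcal S$ be the set of $N$ observed pairs. The effects $a_i\sim G_A$ and $b_j\sim G_B$ are mutually independent, and given them the responses are independent with

$$
\mathrm{pr}(Y_{ij}=1\mid a,b)=F(x_{ij}^{\mathrm T}\beta+a_i+b_j),\qquad (i,j)\in\mathcal S. \tag{1}
$$

We condition on $\mathcal S$ and the covariates, which carry no information about the effects. The dimension of $\beta$ is fixed and may be zero. The intercept is absorbed into the effects, so the covariates can be centred at any convenient value. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

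We view $\mathcal S$ as a bipartite graph. Its vertices are the rows and columns, called *levels*, and its edges are the observations. The degree of a level is its number of observations, and $\epsilon_N$ is the largest degree divided by $N$. The next assumption corresponds to the covariate and balance conditions of Bellio et al. (2025).

**Assumption 1.** The covariates are uniformly bounded, the smallest eigenvalue of $N^{-1}\sum_{\mathcal S}x_{ij}x_{ij}^{\mathrm T}$ is eventually bounded away from zero, and $\epsilon_N\to0$.

Let $\mathcal G$ be the set of pairs $G=(G_A,G_B)$ whose supports each have a finite accumulation point. This includes all pairs of continuous distributions and needs no moment condition. It excludes the hierarchical model, in which $G_B$ is a point mass.

Let $\rho$ be the bounded Lipschitz distance, defined by test functions with supremum norm and Lipschitz constant at most one. A constant can be moved from one effect to the other, so we use

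$$
\mathrm{dist}(G,G')=\inf_{t\in\mathbb R}\{\rho(G_A^{t},G_A')+\rho(G_B^{-t},G_B')\},
$$

where a superscript denotes translation.

The success probabilities of a row and a column at $x=0$ are

$$
f(a)=\int F(a+b)\,\mathrm dG_B(b),\qquad g(b)=\int F(a+b)\,\mathrm dG_A(a).
$$

Let $\mu$ and $\nu$ be the distributions of $f(a_i)$ and $g(b_j)$.

### 2.2 Identification

Let $\mathcal F$ be the set of distribution functions that extend to a bounded analytic function on a strip about the real axis, and whose characteristic function has no real zero. It contains the probit, logit, complementary log-log and Cauchy links.

**Theorem 1.** *Let $(F,G)$ and $(\tilde F,\tilde G)$ belong to $\mathcal F\times\mathcal G$, and take $x_{ij}=0$. Suppose that, for every finite tree of rows and columns with degrees at most three, the two models give the same probability that all responses on the tree equal one. Then there are $t_0>0$ and $t_1,t_2\in\mathbb R$ such that $\tilde G_A$ is the law of $t_0a_i+t_1$, $\tilde G_B$ is the law of $t_0b_j+t_2$, and $\tilde F(t_0\eta+t_1+t_2)=F(\eta)$ for all $\eta$.*

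These changes of location and scale leave the law of the responses unchanged on every design. Thus trees of degree three identify everything that an infinite complete table would.

The trees that we use are built as follows. A *branch* is a rooted tree with $k$ edges whose root has degree one. We need two kinds.

- A *comb* is a path of length $4m$ from the root, with a pendant edge at each of the distances $4,8,\dots,4m$. It has $k=5m$.
- A *binary branch* of depth one is an edge. One of depth $l$ is an edge from the root to a vertex at which two binary branches of depth $l-1$ are rooted. It has $k=2^l-1$.

A *fork* consists of two copies of a branch and one further edge, joined at the root. A *row fork* is a copy of this tree in $\mathcal S$ whose root is a row, and a *column fork* is defined likewise. Other observations among the same levels are allowed, and are ignored. Forks are *disjoint* if they share no level. They are always chosen without looking at the responses.

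Consider a row fork on which $x=0$. For a subset $E$ of the edges of the branch, let $Y_E^{(1)}$ and $Y_E^{(2)}$ be the products of the responses on $E$ in the two copies. Let $Y^{(0)}$ be the response on the further edge. Let $h_E(a)$ be the mean of $Y_E^{(1)}$ given that the root has effect $a$, so that $h_\emptyset=1$. By conditional independence,

$$
\begin{aligned}
\Gamma_{EE'}&=\mathrm E\{Y_E^{(1)}Y_{E'}^{(2)}\}=\int h_Eh_{E'}\,\mathrm dG_A,\\
\Delta_{EE'}&=\mathrm E\{Y^{(0)}Y_E^{(1)}Y_{E'}^{(2)}\}=\int f\,h_Eh_{E'}\,\mathrm dG_A.
\end{aligned}\tag{2}
$$

These two matrices describe multiplication by $f$ on the span of the $h_E$. Iterating that operation approximates $m_r=\int f^r\,\mathrm dG_A$. This is the probability of $r$ successes in a row of length $r$, although no row that long need exist.

### 2.3 Scalable estimation

From now on $F=\Phi$. Suppose that we have $n$ disjoint row forks and $n$ disjoint column forks. Fix $\lambda\in(0,1]$ and an interval $\mathcal J\subseteq[0,1]$, and put $\tau=2^{-k}$. The estimator has four steps.

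*Rows.* Let $\hat\Gamma$ and $\hat\Delta$ be the sample versions of (2), and let $e$ be the coordinate vector of $E=\emptyset$. Compute

$$
\hat m_r=e^{\mathrm T}\hat\Gamma\{(\hat\Gamma+\lambda I)^{-1}\hat\Delta\}^re\qquad(r=1,\dots,k), \tag{3}
$$

rounded to the nearest multiple of $\tau$ in $[0,1]$. Use zero if the inverse does not exist. Among distributions on the multiples of $\tau$ in $\mathcal J$, let $\hat\mu$ minimize $\sum_{r\le k}2^{-r}|\int s^r\,\mathrm d\hat\mu(s)-\hat m_r|$. This is a linear program.

*Columns.* Obtain $\hat\nu$ from the column forks in the same way.

*Effects.* For a pair $\theta=(\alpha,\gamma)$ of functions on $(0,1)$, define its margins by

$$
\mathcal M(\theta)=\Bigl(\int_0^1\Phi\{\alpha(\cdot)+\gamma(v)\}\,\mathrm dv,\ \int_0^1\Phi\{\alpha(u)+\gamma(\cdot)\}\,\mathrm du\Bigr).
$$

Let $\hat q=(\hat q_A,\hat q_B)$ be the quantile functions of $\hat\mu$ and $\hat\nu$. Find $\hat\theta=(\hat\alpha,\hat\gamma)$ such that, in the norm of $L^2\times L^2$,

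$$
\|\mathcal M(\hat\theta)-\hat q+\tau\hat\theta\|\le\tau. \tag{4}
$$

Let $\hat G_A$ and $\hat G_B$ be the distributions of $\hat\alpha$ and $\hat\gamma$ under Lebesgue measure.

*All.* The marginal link is $\Psi(\eta)=\iint\Phi(\eta+a+b)\,\mathrm dG_A\,\mathrm dG_B$. Let $\hat\Psi$ be its value at $\hat G$, and let $\tilde x_{ij}$ be $x_{ij}$ with its coordinates rounded to multiples of $\tau$. Find $\hat\beta$ such that

$$
\Bigl\|N^{-1}\sum_{\mathcal S}\tilde x_{ij}\{\hat\Psi(\tilde x_{ij}^{\mathrm T}\hat\beta)-Y_{ij}\}+\tau\hat\beta\Bigr\|\le\tau. \tag{5}
$$

Both (4) and (5) ask for an approximate minimizer of a strongly convex function. In counting cost, an arithmetic operation or an evaluation of $\Phi$ is one unit.

**Theorem 2.** *Let $G\in\mathcal G$ and let Assumption 1 hold. Use combs with $k\to\infty$, $k=o(\log N)$ and $n\ge8^k$, and suppose that $\|x_{ij}\|\le4^{-k}$ on the forks. Take $\lambda=1/k$ and $\mathcal J=[0,1]$. Then $\hat\beta\to\beta$ and $\mathrm{dist}(\hat G,G)\to0$ in probability. Given the forks, the estimator costs $O(N)$.*

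Since $k$ may grow arbitrarily slowly, the requirement on the design is mild. For example, let the covariates be independent and identically distributed with zero in their support. If $\epsilon_N\to0$ and the average degree diverges, at any rate, then the forks exist with probability tending to one; see §S5. For bounded degrees we can say exactly when estimation is possible.

**Theorem 3.** *Let every level have between three and $D$ observations, with $D$ fixed. Let the $x_{ij}$ be independent draws from a bounded distribution with nonsingular second moment matrix and zero in its support. Let $L_N(m)$ be the number of levels lying in connected components of $\mathcal S$ with more than $m$ levels.*

*(i) If $L_N(m)\to\infty$ for every $m$, then there is an estimator of $(\beta,G)$ that is consistent for all $\beta$ and all $G\in\mathcal G$. It costs $O(N)$, including the search for forks.*

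*(ii) Otherwise no estimator of $G$ is consistent throughout this model. If $x_{ij}$ is a single zero-one covariate, no estimator of $\beta$ is consistent throughout the model either.*

Part (i) covers every connected design with these degrees. Short cycles are allowed, and no expansion property is needed.

The proof of part (ii) also shows why hierarchical fits cannot be repaired. It gives two models with different slopes and variance components under which every single row and every single column has the same law. One of the two is an arbitrarily small contamination of the Gaussian model.

### 2.4 Rates of convergence

Identification from remote parts of the graph might be expected to be very unstable. The next theorem shows that the problem is hardly more difficult than Gaussian deconvolution.

For $M\ge4$, let $\mathcal G_M$ contain the pairs of distributions on $[-M,M]$ each of which dominates $M^{-1}$ times Lebesgue measure on some interval of length $M^{-1}$. Let $\sigma_A^2$ and $\sigma_B^2$ be their variances. Put

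$$
\hat\sigma_A^2=\frac12\iint\min\{(a-a')^2,36M^2\}\,\mathrm d\hat G_A(a)\,\mathrm d\hat G_A(a'),
$$

and define $\hat\sigma_B^2$ likewise. Write $\ell_N=\log N/(\log\log N)^2$.

**Theorem 4.** *Fix $M\ge4$ and $\kappa>0$.*

*(i) There are $c_1,c_2>0$ with the following property. Let Assumption 1 hold with $\epsilon_N\le N^{-\kappa}$. Use the largest binary branch with $k\le c_1\ell_N$, and suppose that there are $n\ge N^\kappa$ disjoint forks of each kind on which $x_{ij}=0$. Take $\lambda=n^{-1/4}$ and $\mathcal J=[\Phi(-2M),\Phi(2M)]$. Then, uniformly over $G\in\mathcal G_M$ and $\|\beta\|\le M$,*

$$
\mathrm{dist}(\hat G,G)=O_p\Bigl\{\frac{(\log\log N)^2}{\log N}\Bigr\},\qquad
\|\hat\beta-\beta\|+|\hat\sigma_A^2-\sigma_A^2|+|\hat\sigma_B^2-\sigma_B^2|=O_p(e^{-c_2\ell_N}).
$$

*Given the forks, the cost is $O(N)$.*

*(ii) There is $c_3>0$ such that, on every sequence of designs with bounded row degrees, every estimator $\tilde G$ satisfies*

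$$
\liminf_{N\to\infty}\ \sup_{G\in\mathcal G_M}\mathrm{pr}\Bigl\{\mathrm{dist}(\tilde G,G)\ge c_3\frac{\log\log N}{\log N}\Bigr\}\ge\frac12,
$$

*even when $\beta=0$ is known.*

Both parts apply in the setting of Theorem 3 when $\mathrm{pr}(x_{ij}=0)>0$ and the design is locally tree-like. By this we mean that a fixed positive fraction of the rows, and of the columns, have an acyclic neighbourhood of radius $2\log\log N$; see §S5. Random designs with exactly three observations per level are an example.

The rate in (ii) is the minimax rate for recovering a compactly supported distribution from direct observations with added Gaussian noise (Wu and Yang, 2020). Replacing each such observation by three binary responses, confounded with a second effect of unknown distribution, costs at most a factor $\log\log N$.

The main step in (i) is to construct a bounded statistic on a branch with $O(d)$ edges whose conditional mean changes sign at any $d$ prescribed points. The construction loses only a factor $\exp\{O(d\log^2d)\}$ in the size of that mean.

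## 3 Discussion

The crossed likelihood is hard to compute because it does not factor over small blocks. The same feature makes the effect distributions estimable, and the extra information can be extracted at linear cost. In the setting of Theorem 3(i), the Gaussian assumption behind the all-row-column method can therefore be checked against the data or dropped.

Our results are asymptotic. The constants are poor, and we make no claim about performance at practical sample sizes. Theorem 4 leaves a gap of $\log\log N$ for the distributions. We have no matching lower bound for the slopes or variance components, and polynomial rates for them may be possible. The rates require compact support, so Gaussian effects are covered only by Theorems 1–3. The link is unknown in Theorem 1, but our estimator takes it to be probit. Finally, we have not settled the case of two observations per level, and we assume throughout that the observation pattern is uninformative.

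## Supplementary Material

Below, $c$ and $C$ are positive constants that may change from line to line. Define $K:L^2(G_B)\to L^2(G_A)$ by

$$
(Kh)(a)=\int F(a+b)h(b)\,\mathrm dG_B(b).
$$

Then $f=K1$ and $g=K^*1$. Let $M_f$ denote multiplication by $f$. Every statement about rows has a counterpart for columns.

### S1 Proof of Theorem 1

**Lemma 1.** *Let $(F,G)\in\mathcal F\times\mathcal G$. Then $f$ is an analytic bijection from $\mathbb R$ to $(0,1)$ with $f'>0$. The functions $h_E$, taken over all combs, span a dense subspace of $L^2(G_A)$.*

*Proof.* Analyticity and the limits of $f$ follow from those of $F$. The zeros of $F'$ have no finite accumulation point, while the support of $G_B$ has one. Hence $f'>0$.

Suppose that $K^*h=0$. The analytic function $b\mapsto\int F(a+b)h(a)\,\mathrm dG_A(a)$ vanishes on the support of $G_B$, and so on $\mathbb R$. Differentiate and take Fourier transforms. The characteristic function of $F$ has no zero, so $h=0$. Thus $K^*$ is injective, and so is the self-adjoint operator $A=(KK^*)^2$.

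Let $V$ be the closed span of $1$ and all functions

$$
AM_f^{\iota_1}AM_f^{\iota_2}\cdots AM_f^{\iota_m}1,\qquad m\ge1,\quad \iota_1,\dots,\iota_m\in\{0,1\}.
$$

Each of these is an $h_E$, with $E$ the path of a comb and some of its pendant edges. By construction $AV\subseteq V$ and $AM_fV\subseteq V$. Self-adjointness gives $AV^\perp\subseteq V^\perp$.

Take $h\in V$ and write $fh=h_1+h_2$ with $h_1\in V$ and $h_2\in V^\perp$. Then $Ah_2=AM_fh-Ah_1$ lies in both $V$ and $V^\perp$. It is zero, so $h_2=0$. Hence $V$ is closed under multiplication by $f$ and contains every polynomial in $f$. These polynomials are dense because $f$ is bounded and injective. ∎

For a given branch, let $Hw=\sum_Ew_Eh_E$. Then $\Gamma=H^*H$ and $\Delta=H^*M_fH$. Put

$$
W=(\Gamma+\lambda I)^{-1}\Delta,\qquad \mathcal E(h)^2=\min_w\{\|h-Hw\|^2+\lambda\|w\|^2\}.
$$

**Lemma 2.** *For every $r\ge1$, $\|HW^re-f^r\|\le\sum_{s=1}^r\mathcal E(f^s)$. If $\hat\Gamma-\Gamma$ and $\hat\Delta-\Delta$ have operator norms at most $\delta\lambda$, where $k\delta\le1/2$, then*

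$$
|\hat m_r-m_r|\le\sum_{s=1}^r\mathcal E(f^s)+Cr\delta+\tau\qquad(r\le k).
$$

*Proof.* The operator $Q=H(\Gamma+\lambda I)^{-1}H^*$ satisfies $0\le Q\le I$ and $\langle h,(I-Q)h\rangle=\mathcal E(h)^2$. Hence $\|(I-Q)h\|\le\mathcal E(h)$. Also $HW^re=(QM_f)^r1$, and

$$
(QM_f)^r1-f^r=QM_f\{(QM_f)^{r-1}1-f^{r-1}\}-(I-Q)f^r.
$$

Since $\|QM_f\|\le1$, the first claim follows by induction. It also bounds the difference between $m_r$ and $e^{\mathrm T}\Gamma W^re=\langle1,HW^re\rangle$.

Let $P=(\Gamma+\lambda I)^{-1/2}$. The matrices $Z_1=P(\hat\Gamma-\Gamma)P$ and $Z_2=P(\hat\Delta-\Delta)P$ have norms at most $\delta$. Before rounding, (3) equals

$$
(e^{\mathrm T}\hat\Gamma P)\,\{(I+Z_1)^{-1}(P\Delta P+Z_2)\}^r\,(P^{-1}e).
$$

We have $\|P\Delta P\|\le1$ because $0\le\Delta\le\Gamma$. The matrix in braces is therefore within $4\delta$ of $P\Delta P$, and their $r$th powers differ by at most $(1+4\delta)^r-1\le Cr\delta$. Finally, $\|e^{\mathrm T}\Gamma P\|\le1$, $\|e^{\mathrm T}(\hat\Gamma-\Gamma)P\|\le\delta$ and $\|P^{-1}e\|^2=1+\lambda\le2$. ∎

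*Proof of Theorem 1.* A comb contains all shorter combs. By Lemma 1, $\mathcal E(h)\to0$ for each fixed $h$ as the comb grows and $\lambda\to0$. By Lemma 2, $HW^re\to f^r$.

Let $h^B_{E'}$ be the column version of $h_{E'}$. Each entry of $\Gamma$ and $\Delta$, and each number $\langle h_E,Kh^B_{E'}\rangle$, is the probability that all responses equal one on a forest with degrees at most three. That probability is a product over the trees of the forest. Taking limits, the two models have the same values of

$$
\int f^r\,\mathrm dG_A,\qquad\int g^s\,\mathrm dG_B,\qquad\langle f^r,Kg^s\rangle\qquad(r,s\ge0).
$$

Moments determine finite measures on the unit square. The models therefore share $\mu$, $\nu$ and the measure $F\{f^{-1}(s)+g^{-1}(t)\}\,\mathrm d\mu(s)\,\mathrm d\nu(t)$.

The increasing analytic maps $\alpha=\tilde f^{-1}\circ f$ and $\gamma=\tilde g^{-1}\circ g$ thus carry $G_A$ to $\tilde G_A$ and $G_B$ to $\tilde G_B$. Moreover $F(a+b)=\tilde F\{\alpha(a)+\gamma(b)\}$ on the product of the supports. Analyticity in each variable extends this identity to $\mathbb R^2$. Since $\tilde F$ is strictly increasing, $\alpha(a)+\gamma(b)$ is a function of $a+b$. Hence $\alpha'(a)=\gamma'(b)$ for all $a$ and $b$, so the two maps are affine with a common slope. ∎

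### S2 Proof of Theorem 2

A map $U$ on a Hilbert space is *monotone* if $\langle U(\theta)-U(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta$ and $\theta'$. The map $\mathcal M$ is monotone, being the gradient of the convex functional $\iint\Phi_1(\alpha+\gamma)$, where $\Phi_1'=\Phi$.

**Lemma 3.** *If $U$ is monotone and $\|U(\hat\theta)+\tau\hat\theta\|\le\tau$, then $\|U(\hat\theta)\|\le\|U(\theta^\circ)\|+2\tau(1+\|\theta^\circ\|)$ for every $\theta^\circ$.*

*Proof.* Monotonicity and the Cauchy–Schwarz inequality give $\tau\|\hat\theta-\theta^\circ\|\le\tau+\|U(\theta^\circ)\|+\tau\|\theta^\circ\|$. Combine this with $\|U(\hat\theta)\|\le\tau+\tau\|\hat\theta\|$. ∎

**Lemma 4.** *Let $\theta=(\alpha,\gamma)$ and $\tilde\theta=(\tilde\alpha,\tilde\gamma)$ be measurable, and let $t$ be a median of $\gamma-\tilde\gamma$. Put $e_A=\tilde\alpha-\alpha-t$ and $e_B=\tilde\gamma-\gamma+t$. If $\{|\alpha|\le L\}$ and $\{|\gamma|\le L\}$ each have measure at least $3/4$, then*

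$$
\int_{|\alpha|\le L}\min(1,|e_A|)+\int_{|\gamma|\le L}\min(1,|e_B|)\le C_L\|\mathcal M(\tilde\theta)-\mathcal M(\theta)\|.
$$

*Proof.* Let $\delta$ be the norm on the right. Integrating out one variable in each of two terms gives

$$
\iint\{\Phi(\alpha+\gamma+e_A+e_B)-\Phi(\alpha+\gamma)\}(\operatorname{sign}e_A+\operatorname{sign}e_B)\le2\delta.
$$

The integrand is nonnegative. Fix $u$ with $|\alpha(u)|\le L$. Since $e_B$ has median zero, the set of $v$ with $|\gamma(v)|\le L$ and $e_A(u)e_B(v)\ge0$ has measure at least $1/4$. On that set the integrand is at least $\varphi(2L+1)\min\{1,|e_A(u)|\}$. This bounds the first integral in the lemma.

Let $t'$ be a median of $e_A$. The same argument bounds the second integral with $e_B+t'$ in place of $e_B$. Since $|e_A|\ge|t'|$ on a set of measure at least $1/2$, the first bound gives $\min(1,|t'|)\le C_L\delta$. ∎

*Proof of Theorem 2.* The matrices in (2) have order $2^k$. Each estimated entry is a mean of $n$ independent indicators. Its bias is at most $(2k+1)\|\beta\|\bar x$, where $\bar x$ is the largest covariate norm on the forks. Hence Lemma 2 applies with

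$$
\delta=O_p\{2^k\lambda^{-1}(n^{-1/2}+k\bar x)\}. \tag{S1}
$$

Here $k\delta\to0$ in probability, so Lemmas 1 and 2 give $\hat m_r\to m_r$ for each $r$. Comparing $\hat\mu$ with $\mu$ rounded to the grid gives

$$
\sum_{r\le k}2^{-r}\Bigl|\int s^r\,\mathrm d(\hat\mu-\mu)\Bigr|\le2\tau+2\sum_{r\le k}2^{-r}|\hat m_r-m_r|. \tag{S2}
$$

Each $|\hat m_r-m_r|$ is at most one, so the right side is $o_p(1)$. Thus $\hat\mu\to\mu$ and $\hat\nu\to\nu$ weakly, in probability.

Let $\theta$ be the pair of quantile functions of $G$. Then $\mathcal M(\theta)$ is the pair of quantile functions of $\mu$ and $\nu$, and so $\|\hat q-\mathcal M(\theta)\|=o_p(1)$. Apply Lemma 3 to $U=\mathcal M-\hat q$, with $\theta^\circ$ a bounded truncation of $\theta$. Letting $N$ and then the truncation level grow gives $\|\mathcal M(\hat\theta)-\mathcal M(\theta)\|=o_p(1)$. Lemma 4, with $L$ arbitrarily large, now yields $\mathrm{dist}(\hat G,G)=o_p(1)$. Also $\|\hat\Psi-\Psi\|_\infty\le\mathrm{dist}(\hat G,G)$.

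For the slopes, let $U$ be the monotone map in (5) without its penalty term, and put

$$
U_0(\beta')=N^{-1}\sum_{\mathcal S}\tilde x_{ij}\{\Psi(\tilde x_{ij}^{\mathrm T}\beta')-\Psi(\tilde x_{ij}^{\mathrm T}\beta)\}.
$$

Each response is correlated with at most $2N\epsilon_N$ responses. Therefore

$$
\sup_{\beta'}\|U(\beta')-U_0(\beta')\|\le C(\|\hat\Psi-\Psi\|_\infty+\tau)+O_p(\epsilon_N^{1/2}).
$$

The map $U_0$ vanishes at $\beta$. It is the gradient of a convex function whose Hessian, for large $N$, is at least $cI$ on the unit ball about $\beta$. Hence $\|U_0(\beta')\|\ge c\min(1,\|\beta'-\beta\|)$. Lemma 3 with $\theta^\circ=\beta$ gives

$$
\min(1,\|\hat\beta-\beta\|)\le C(\|\hat\Psi-\Psi\|_\infty+\tau)+O_p(\epsilon_N^{1/2}), \tag{S3}
$$

which proves consistency.

For the cost, one pass through the data tabulates the response patterns on the forks and the counts at each rounded covariate value. These tables have $2^{O(k)}$ entries. The matrix operations and linear programs then cost $2^{O(k)}$. Gradient descent from zero solves (4) and (5) in $O\{\tau^{-1}\log(1/\tau)\}$ iterations. Each iteration costs $2^{O(k)}$, since in (4) the iterates are step functions with the same steps as $\hat q$. The total is $O(N)+2^{O(k)}=O(N)$. ∎

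### S3 Proof of Theorem 3

*Proof of part (i).* In a component with more than $D^{8m+1}$ levels, every level starts a shortest path of length $8m+1$. One of its two subpaths of length $8m$ is centred at a row and the other at a column.

Consider either subpath. It has no chords, so each of its vertices has a neighbour off it. Vertices four or more steps apart have no common neighbour. We may therefore attach distinct pendant edges at positions $0,4,\dots,8m$, which gives a comb fork.

Find the components in $O(N)$ operations, and take $\lfloor N^{1/2}\rfloor$ levels from the largest ones. For each $m\le\log\log N$, proceed as follows.

1. Among these levels, keep those in components with more than $D^{8m+1}$ levels.
2. Choose greedily a subset at mutual distances greater than $16m+4$, and build the two forks from each chosen level.
3. Retain the forks on which $\|x_{ij}\|\le4^{-5m}$.

Use the largest $m$ for which at least $8^{5m}$ forks of each kind remain. The search costs $N^{1/2}(\log N)^{O(1)}$.

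For fixed $m$, the number of disjoint forks built in step 2 diverges. Forks of one kind are retained independently with a fixed positive probability. Thus the selected $m$ diverges in probability. Every subsequence has a further subsequence along which the hypotheses of Theorem 2 hold almost surely. Applying that theorem conditionally on the covariates proves (i). ∎

**Lemma 5.** *For every $m$ there are scalars $\beta\ne\beta'$, and $G,G'\in\mathcal G$ with finite and different row variances, such that the two probit models give the same law to the responses on every connected design with at most $m$ levels and covariates in $\{0,1\}$. The pair $G$ can be taken arbitrarily close to a Gaussian pair in total variation.*

*Proof.* We may take $m\ge2$. List as $T_1,\dots,T_s$, up to isomorphism, the connected bipartite graphs with between two and $m$ vertices and edge labels in $\{0,1\}$. All maps between graphs preserve sides and labels. Let $\pi_r$ be the probability that all responses on $T_r$ equal one, when the labels are the covariates. By inclusion–exclusion and independence across components, it suffices to match $\pi=(\pi_1,\dots,\pi_s)$.

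Set $\beta=1$. Assign an atom $a_i$ or $b_j$ to each vertex of the disjoint union of the $T_r$, and add two further atoms $a_0$ and $b_0$. For small positive $y\in\mathbb R^s$, let $G^y$ give mass $y_r$ to each atom of $T_r$ and the remaining masses to $a_0$ and $b_0$. Then $\pi$ is a polynomial in $y$ and the numbers $w_{ijx}=\Phi(a_i+b_j+x)$. Fix $y^0$ with equal coordinates. We claim that the atoms can be placed so that $\det(\partial\pi/\partial y)\ne0$ at $y^0$.

First, this determinant is a nonzero polynomial in the $w_{ijx}$. To see this, substitute for $w_{ijx}$ the indicator that the disjoint union has an edge $(i,j)$ with label $x$. Then

$$
\pi_r=\sum_{r'}\hom(T_r,T_{r'})\,y_{r'}^{|T_r|},
$$

where $\hom$ counts homomorphisms and $|T_r|$ is the number of vertices. The Jacobian at $y^0$ is the matrix of these counts with its rows rescaled. That matrix is nonsingular by the usual argument (Lovász, 2012, Ch. 5). Factoring each homomorphism through its image writes it as a product of the matrix of surjections, a positive diagonal matrix and the matrix of injections. When graphs are ordered by vertices plus edges, the outer factors are triangular with positive diagonals.

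Second, let $a_i$ and $b_j$ be multiples of one variable $\zeta$, with $a_i+b_j=\kappa_{ij}\zeta$ for distinct positive $\kappa_{ij}$. We show that the functions $\Phi(\kappa_{ij}\zeta+x)$ are algebraically independent. Their derivatives lie in the differential field $\mathbb F$ generated over $\mathbb C(\zeta)$ by the $\varphi(\kappa_{ij}\zeta+x)$. Ostrowski (1946) proved that if primitives of elements of such a field are algebraically dependent over it, then a nontrivial linear combination of them with constant coefficients belongs to the field.

Let $\zeta\to-\infty$. Up to an exponentially small relative error, a nonzero element of $\mathbb F$ is a rational function times the exponential of a polynomial. To the same accuracy, a nontrivial combination of the $\Phi(\kappa_{ij}\zeta+x)$ equals its single dominant term. Dependence would therefore make $\Phi(z)/\varphi(z)$ agree with a rational function to all orders in $1/z$ as $z\to-\infty$. This is impossible, because its asymptotic series $\sum_{r\ge0}(-1)^r(2r-1)!!\,|z|^{-2r-1}$ diverges. The claim follows for some real $\zeta$.

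Now replace both distributions in $G^y$ by mixtures that give them weight $\varepsilon$ and give weight $1-\varepsilon$ to $N(0,1)$. The determinant is a polynomial in $\varepsilon$ that is nonzero at one, so it is nonzero for all small $\varepsilon>0$. Fix such an $\varepsilon$, and let $G$ be the resulting pair at $y^0$.

Finally, change $\beta$ to $1+\eta$, and contaminate the row distribution with mass $\eta$ at $1/\eta$. The coefficients of the polynomial map $y\mapsto\pi$ change by $O(\eta)$. By the inverse function theorem, for small $\eta>0$ some $y$ near $y^0$ restores the original value of $\pi$. The row variance of this second model is finite and tends to infinity as $\eta\to0$. ∎

*Proof of part (ii).* For some $m$, $L_N(m)$ is bounded along a subsequence. Take the two models of Lemma 5. For a general covariate distribution, set both slopes to zero, which uses only the case $x=0$ of the lemma.

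The responses in components with at most $m$ levels have the same law under both models. The remaining responses are independent of these and bounded in number. Each of their patterns has probability bounded away from zero under both models. The likelihood ratio is therefore bounded above and below along the subsequence, and no test separates the models consistently. The row variances differ, so $\mathrm{dist}(G,G')>0$. For a zero-one covariate we also have $\beta\ne\beta'$. ∎

### S4 Proof of Theorem 4

In Lemmas 6–8, $G\in\mathcal G_M$ and constants depend only on $M$. Put $\mathcal I=[-M,M]$ and $\mathcal I^+=[-M-1,M+1]$. For a vector $z$, put $p_z(a)=\prod_r(a-z_r)$.

We use two elementary facts. First, $|\Phi(\zeta)|\le\exp\{(\operatorname{Im}\zeta)^2/2\}$ for complex $\zeta$. Second, expansion in Legendre polynomials on the interval in the definition of $\mathcal G_M$ shows that every polynomial $P(b)=\sum_{r\le d}P_rb^r$ satisfies

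$$
\sum_r|P_r|\le C^{d+1}\|P\|_{L^2(G_B)}. \tag{S4}
$$

Let $\mathcal P_l^A$ be the set of functions $a\mapsto\mathrm E(S\mid\text{root effect }a)$ on $\mathcal I$. Here $S$ ranges over statistics with $|S|\le1$ of the responses on a binary branch of depth $l$, rooted at a row and with $x=0$. Define $\mathcal P_l^B$ likewise. These sets are compact, convex, symmetric and increasing in $l$. Multiplying the first response by statistics of the two subbranches shows that

$$
\psi_1,\psi_2\in\mathcal P_{l-1}^B\quad\Longrightarrow\quad K(\psi_1\psi_2)\in\mathcal P_l^A. \tag{S5}
$$

The first lemma moves a prescribed set of zeros across one edge. Its zero counting is the classical technique of Chebyshev systems (Karlin and Studden, 1966).

**Lemma 6.** *Let $d\ge1$, let $z\in(\mathcal I^+)^d$, and let $v$ be positive and continuous on $\mathcal I$. There are a monic polynomial $P$ of degree $d+1$ with all roots in $\mathcal I$, and a continuous function $u$, such that on $\mathcal I$*

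$$
K(Pv)=\pm p_zu,\qquad u\ge(Cd)^{-d}\min v.
$$

*Both $P$ and $u$ depend continuously on $(z,v)$.*

*Proof.* Consider the differential operator of order $d+1$

$$
\mathcal Ly=\prod_{r=1}^d\Bigl(\frac{\mathrm d}{\mathrm db}+z_r\Bigr)\{e^{b^2/2}y'(b)\}.
$$

Since $y'+z_ry=e^{-z_rb}(e^{z_rb}y)'$, Rolle's theorem applies to each factor. Counting zeros with multiplicity, we obtain two properties.

- If $y$ has $d+2$ zeros in $\mathcal I$, then $\mathcal Ly$ has a zero there.
- A nonzero member of the $(d+1)$-dimensional space $\ker\mathcal L$ has at most $d$ real zeros.

A nonzero polynomial orthogonal to $\ker\mathcal L$ in $L^2(v\,\mathrm dG_B)$ has at least $d+1$ sign changes inside $\mathcal I$. Otherwise, choose a nonzero member of $\ker\mathcal L$ vanishing at those sign changes and at enough points outside $\mathcal I$ to make $d$ zeros. These zeros are simple, so its product with the polynomial has constant sign on $\mathcal I$, contradicting orthogonality.

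It follows that no nonzero polynomial of degree at most $d$ is orthogonal to $\ker\mathcal L$. Hence exactly one monic $P$ of degree $d+1$ is orthogonal to it, and $P$ has $d+1$ simple roots in $\mathcal I$. Its coefficients solve a nonsingular linear system. That system is continuous in $(z,v)$ when the basis of $\ker\mathcal L$ is specified by initial conditions.

Direct calculation gives

$$
\mathcal L\{\Phi(t+\cdot)\}(b)=(-1)^dp_z(t)\varphi(t)e^{-tb}.
$$

Thus for $r\le d$ the divided difference of $\Phi(t+b)$ in $t$ at $z_1,\dots,z_r$ lies in $\ker\mathcal L$. Let $R_a(b)$ be the divided difference at $z_1,\dots,z_d,a$. Newton's interpolation formula and orthogonality give

$$
K(Pv)(a)=p_z(a)\int R_aPv\,\mathrm dG_B,\qquad \mathcal LR_a(b)=(-1)^d\varphi(a)e^{-ab}.
$$

Fix $a\in\mathcal I$. Let $y\in\ker\mathcal L$ interpolate $R_a$ at the roots of $P$, and write $R_a-y=\vartheta P$ with $\vartheta$ analytic. For each $b\in\mathcal I$, the function $R_a-y-\vartheta(b)P$ has at least $d+2$ zeros in $\mathcal I$. Hence, for some $\xi\in\mathcal I$,

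$$
\vartheta(b)\,\mathcal LP(\xi)=(-1)^d\varphi(a)e^{-a\xi}.
$$

Cauchy's estimates give $|\mathcal LP|\le(Cd)^d$ on $\mathcal I$. Thus $|\vartheta|\ge(Cd)^{-d}$ on $\mathcal I$, and $\vartheta$ has constant sign there. Applying (S4) to the monic polynomial $P$,

$$
u(a):=\Bigl|\int R_aPv\,\mathrm dG_B\Bigr|=\int|\vartheta|P^2v\,\mathrm dG_B\ge(Cd)^{-d}\min v.
$$

The integral inside the modulus is continuous in $(a,z,v)$ and never zero, so its sign does not depend on $a$. ∎

**Lemma 7.** *Let $m\ge0$, $d_m=2^m+1$ and $z\in(\mathcal I^+)^{d_m}$. Each of $\mathcal P_{m+2}^A$ and $\mathcal P_{m+2}^B$ contains a function $p_zu$ with $u\ge\exp\{-C2^m(m+1)^2\}$ on $\mathcal I$.*

*Proof.* First let $m=0$. Write $Kg=\chi\circ f$. Then $\chi'\{f(a)\}$ is the mean of $g$ under the distribution proportional to $\varphi(a+b)\,\mathrm dG_B(b)$. Its derivative in $a$ is minus the covariance of $b$ and $g(b)$ under that distribution, which is at most $-c$ for $a\in\mathcal I^+$. Thus $0\le\chi'\le1$ and $\chi''\le-c$ on $f(\mathcal I^+)$.

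Let $\chi_z$ be the affine function interpolating $\chi$ at $f(z_1)$ and $f(z_2)$, or the tangent if these coincide. Then $(\chi_z\circ f-Kg)/3$ belongs to $\mathcal P_2^A$. By the interpolation remainder formula it equals $p_zu$, where $u\ge c$ and $u$ is continuous in $z$.

For $m\ge1$, take a complete binary tree of height $m$ whose layers alternate between rows and columns. Give the top node the vector $z$, and give every other node of height $r$ an arbitrary vector in $(\mathcal I^+)^{d_r}$. Define $u$ at each leaf by the case $m=0$. Working upwards, define $(P,u)$ at each other node by Lemma 6, with $v$ the product of the functions $u$ at its two children.

At height $r$ the polynomial $P$ has $d_r+1=2d_{r-1}$ roots. Reassign the lower half of its ordered roots to the first child and the upper half to the second. Doing so at all nodes simultaneously defines a continuous map from a cube to itself. By Brouwer's theorem this map has a fixed point.

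At the fixed point, $Pv$ at each node is the product of the functions $p_zu$ at its children. By (S5) and induction, the function $p_zu$ at height $r$ belongs to $\mathcal P_{r+2}$ on the appropriate side. Let $\beta_r$ denote here the largest value of $-\log\min u$ at height $r$. Lemma 6 gives $\beta_r\le2\beta_{r-1}+C2^r(r+1)$, and hence $\beta_m\le C2^m(m+1)^2$. ∎

The next lemma is the quantitative counterpart of Lemma 1.

**Lemma 8.** *There are $c,C>0$ such that, for all large $k=2^l-1$ and all $r\le ck$, some $\psi\in\mathcal P_l^A$ satisfies*

$$
\sup_{\mathcal I}|f^r-\Lambda\psi|\le e^{-k},\qquad\Lambda=\exp(Ck\log^2k).
$$

*Proof.* For a signed measure $\omega$ on $\mathcal I$ with total variation at most one, put $S(\omega)=\sup\{\int\psi\,\mathrm d\omega:\psi\in\mathcal P_l^A\}$. By the Hahn–Banach theorem it suffices to prove that

$$
\int f^r\,\mathrm d\omega\le e^{-k}+\Lambda S(\omega). \tag{S6}
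$$

Put $d=2^{l-3}+1$, so that $k/8\le d\le k$. The function $h(\zeta)=\int\Phi(a+\zeta)\,\mathrm d\omega(a)$ is entire, with $|h(\zeta)|\le e^{|\zeta|^2/2}$.

*Case 1: $|h(\zeta_0)|>d^{-d/4}$ for some $|\zeta_0|\le1$.* Let $n_0$ be the number of zeros of $h$ in $\mathcal I$, with multiplicity. Jensen's formula on the disc of radius $d^{1/2}$ about $\zeta_0$ gives

$$
n_0\log\frac{d^{1/2}}{M+1}\le\frac{(d^{1/2}+1)^2}{2}+\frac d4\log d.
$$

Thus $n_0\le d$ for large $d$. Let $p_0$ be the monic polynomial with these zeros. Since $|p_0|\ge1$ on $|\zeta|=M+1$, the maximum principle gives $|h|\le C|p_0|$ on $\mathcal I$.

Let $z$ list the zeros, followed by $d-n_0$ copies of $M+1$. Then $hp_z$ has constant sign on $\mathcal I$, and $|hp_z|\ge ch^2$ there. Take $\psi=p_zu\in\mathcal P_{l-1}^B$ from Lemma 7. By (S5), $K\psi\in\mathcal P_l^A$, and so

$$
S(\omega)\ge\Bigl|\int h\psi\,\mathrm dG_B\Bigr|\ge\exp(-Ck\log^2k)\int h^2\,\mathrm dG_B.
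$$

By Cauchy's estimates on $|\zeta|=d^{1/2}$, the Taylor polynomial of $h$ of degree $d$ is within $C^dd^{-d/2}$ of $h$ on $|\zeta|\le M$. Its coefficients therefore have absolute sum at least $d^{-d/4}/2$. By (S4), $\|h\|_{L^2(G_B)}\ge d^{-d/3}$ for large $d$. Hence $\Lambda S(\omega)\ge1$ if the constant in $\Lambda$ is large enough, and (S6) holds.

*Case 2: $|h|\le d^{-d/4}$ on the unit disc.* We have $e^{\zeta^2/2}h'(\zeta)=\int e^{-a\zeta}\varphi(a)\,\mathrm d\omega(a)$. Cauchy's estimates on $|\zeta|=1/2$ give

$$
\Bigl|\int a^s\varphi(a)\,\mathrm d\omega(a)\Bigr|\le C2^ss!\,d^{-d/4}\le C2^sd^{-d/8}\qquad(s\le d/8).
$$

For larger $s$, bound this integral by $M^s$. Put $\varrho=Me^{128}$. The $s$th Taylor coefficient of the entire function $f^r/\varphi$ is at most $3e^{(r+1)\varrho^2/2}\varrho^{-s}$ in modulus. Summing over $s$ gives, for $r\le k/\varrho^2$ and large $k$,

$$
\Bigl|\int f^r\,\mathrm d\omega\Bigr|\le Ce^{k/2}(d^{-d/8}+e^{-2k})\le e^{-k}.
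$$

Again (S6) holds. ∎

*Proof of Theorem 4(i).* All bounds below are uniform over the parameter set.

By inclusion–exclusion, a statistic bounded by one is a combination of the products $Y_E$ with coefficients at most $2^{|E|}$ in modulus. Every $\psi\in\mathcal P_l^A$ is therefore $Hw$ for some $w$ with $\|w\|\le3^k$. Since $k\log^2k\le c_1\log N$ for large $N$, we can choose $c_1$ so small that $3^ke^k\Lambda\le n^{1/8}=\lambda^{-1/2}$. Lemma 8 then gives $\mathcal E(f^r)\le2e^{-k}$ for $r\le ck$.

By (S1), $\delta=O_p(e^{-k})$. The interval $\mathcal J$ contains the supports of $\mu$ and $\nu$, so (S2) holds. Using Lemma 2 for $r\le ck$ and the trivial bound for larger $r$, we obtain

$$
\sum_{r\le k}2^{-r}\Bigl|\int s^r\,\mathrm d(\hat\mu-\mu)\Bigr|=O_p(e^{-ck}).
$$

A polynomial of degree $J$ bounded by one on $\mathcal J$ has coefficients at most $C^{J+1}$. If $J$ is a small enough multiple of $k$, all such polynomials have integrals $O_p(e^{-ck})$ against $\hat\mu-\mu$. Jackson's and Bernstein's approximation theorems now give

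$$
\rho(\hat\mu,\mu)=O_p(1/k),\qquad\sup_\chi\Bigl|\int\chi\,\mathrm d(\hat\mu-\mu)\Bigr|=O_p(e^{-ck}). \tag{S7}
$$

The supremum is over functions analytic and bounded by a fixed constant on a fixed complex neighbourhood of $\mathcal J$. The same bounds hold for $\hat\nu$.

Since $\Phi(a-M)\le f(a)\le\Phi(a+M)$, we have $f^{-1}(\mathcal J)\subseteq[-3M,3M]$. On that interval $f'\ge c$, and $|f(\zeta)|\le\exp\{(\operatorname{Im}\zeta)^2/2\}$ everywhere. By the inverse function theorem, $f^{-1}$ is analytic and bounded on a neighbourhood of $\mathcal J$, with the neighbourhood and bound depending only on $M$. So is $g^{-1}$.

Let $\theta^\circ=(\alpha^\circ,\gamma^\circ)=(f^{-1}\circ\hat q_A,\ g^{-1}\circ\hat q_B)$, and let $G^\circ$ be the corresponding pair of distributions. By (S7), $\mathrm{dist}(G^\circ,G)=O_p(1/k)$. The variances and marginal link of $G^\circ$ are within $O_p(e^{-ck})$ of those of $G$, the latter in supremum norm. The first component of $\mathcal M(\theta^\circ)-\hat q$ is

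$$
\int\Phi\{\alpha^\circ(u)+g^{-1}(t)\}\,\mathrm d(\hat\nu-\nu)(t)=O_p(e^{-ck}),
$$

uniformly in $u$, and the second is similar.

Lemma 3 now gives $\|\mathcal M(\hat\theta)-\mathcal M(\theta^\circ)\|=O_p(e^{-ck})$. Lemma 4 with $L=3M$ gives $\mathrm{dist}(\hat G,G^\circ)=O_p(e^{-ck})$. Since $k$ is of order $\ell_N$, the bound for $\hat G$ follows.

The integrand defining $\hat\sigma_A^2$ is bounded, Lipschitz and translation invariant, and under $G_A^\circ$ it yields the variance exactly. This proves the bound for the variance components. Finally $\|\hat\Psi-\Psi\|_\infty=O_p(e^{-ck})$, and (S3) gives the bound for $\hat\beta$. The cost is as in Theorem 2. ∎

*Proof of Theorem 4(ii).* We use the standard moment-matching argument, as in Wu and Yang (2020). Let $G_B$ be uniform on $[-1,1]$, and let $\varpi$ be the arcsine distribution on that interval. Let $T_J$ be the Chebyshev polynomial of degree $J=\lceil3\log N/\log\log N\rceil$. Put

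$$
\mathrm dG_A^\pm=\tfrac12\,\mathrm dG_B+\tfrac12(1\pm T_J)\,\mathrm d\varpi.
$$

Both pairs $G^\pm=(G_A^\pm,G_B)$ lie in $\mathcal G_M$, and the moments of $G_A^\pm$ agree below order $J$.

The test function $(1-a^2)T_J(a)/(J+2)$, set to zero outside $[-1,1]$, gives $\rho(G_A^+,G_A^-)\ge1/\{4(J+2)\}$. Translation by $t$ moves any distribution by at most $\min(2,|t|)$ in $\rho$, and moves $G_B$ by at least $c\min(1,|t|)$. Hence $\mathrm{dist}(G^+,G^-)\ge c/J$.

Let $D$ bound the row degrees, and reveal all column effects. The rows are then independent. The responses in row $i$ can be generated from $D$ independent $N(a_i,1)$ variables, and so by sufficiency from one $N(D^{1/2}a_i,1)$ variable. Expand its density in Hermite polynomials. The $L^1$ distance between the two mixtures is at most

$$
2\sum_{r\ge J}\frac{D^{r/2}}{(r!)^{1/2}}\le(C/J)^{J/2}=N^{-3/2+o(1)}.
$$

There are at most $N$ rows, so the total variation distance between the two laws of the data tends to zero. The result follows from the triangle inequality for $\mathrm{dist}$. ∎

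### S5 The two examples

For the example after Theorem 2, fix $k$. With probability tending to one, at least $cN$ observations have $\|x_{ij}\|\le4^{-k}$. Deleting the levels of a bounded number of forks removes only $O(N\epsilon_N)=o(N)$ of them. The number of levels is $o(N)$, so repeatedly discarding levels of degree at most $2k$ leaves a nonempty graph of minimum degree at least $2k+1$. A fork with either kind of root embeds greedily in that graph. Hence $8^k$ disjoint forks of each kind exist. A diagonal argument lets $k$ diverge slowly.

For the example after Theorem 4, the branch has depth less than $2\log\log N$. Every level with an acyclic neighbourhood of that radius is therefore the root of a fork. These neighbourhoods have $(\log N)^{O(1)}$ levels. Examining $N^{1/2}$ random rows and as many columns yields $N^{1/2-o(1)}$ disjoint forks of each kind, at cost $o(N)$. Each has zero covariates with probability $\mathrm{pr}(x_{ij}=0)^{2k+1}=N^{-o(1)}$. Thus the conditions hold with $\kappa=1/3$, with probability tending to one.

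## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

Bellio, R., Ghosh, S., Owen, A. B. and Varin, C. (2025). Consistent and scalable composite likelihood estimation of probit models with crossed random effects. arXiv:2308.15681.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Diel, R., Le Corff, S. and Lerasle, M. (2020). Learning the distribution of latent variables in paired comparison models with round-robin scheduling. *Bernoulli* 26, 2670–2698. arXiv:1707.01365.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *J. Econometrics* 192, 291–312.

Gao, K. and Owen, A. B. (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. *Electron. J. Statist.* 11, 1235–1296.

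Grohe, M., Rattan, G. and Seppelt, T. (2022). Homomorphism tensors and linear equations. *Proc. ICALP 2022*. arXiv:2111.11313.

Heagerty, P. J. and Kurland, B. F. (2001). Misspecified maximum likelihood estimates and generalised linear mixed models. *Biometrika* 88, 973–985.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78, 1460–1480.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.* 41, 177–195.

Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. *Ann. Statist.* 53, 1298–1318.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

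Lovász, L. (2012). *Large Networks and Graph Limits*. Providence: American Mathematical Society.

Ostrowski, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.* 78, 315–318.

Takeishi, S. and Sugasawa, S. (2025). Scalable estimation of crossed random effects models via multi-way discretization. arXiv:2507.15593.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Adv. Neural Inf. Process. Syst.* 30.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th Int. Conf. Mach. Learn.*

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.
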